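# Tight Limits of Scheduling Participants and Local Iterations for Fair Federated Learning with Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fairness in federated learning (FL) is often pursued by scheduling: the aggregation weights stay proportional to the dataset sizes, and the server chooses the participants and the number of local iterations. In this paper, the worst-case limit of this approach is determined up to absolute constants, for every list of $M\ge4$ dataset sizes. The losses are $\mu$-strongly convex and $\beta$-smooth with $\kappa=\beta/\mu\ge3$, their gradients differ by at most $\delta$, and a Pareto-optimal model with equal losses exists. With learning rates at most $1/\beta$, the best schedule of $I\ge\kappa M$ intervals leaves a worst-case loss dispersion of $\Theta(\delta^2\sqrt{\kappa\Lambda}/(\mu I))$. Here $\Lambda$ is an explicit function of the dataset sizes. It is $\Theta(\log\log M)$ for equal sizes and can be as large as $M$. The lower bound holds even with full knowledge of the losses and unlimited radio resources. It is matched by a scheme called LAPS, which needs the weights defining the fair model and assumes that all devices are selectable. Using those weights directly in the aggregation gives exponential convergence.

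**Index Terms**—Federated learning, fairness, participant selection, local iterations, lower bound

## 1 Introduction

In FL, devices train local models and an edge server averages them in proportion to the dataset sizes [1]. With non-iid data, the result can serve some devices much better than others. One remedy is to change the aggregation weights [2], [3]. Zhang *et al.* [4] take another route for mobile edge networks. They keep the size-proportional average, and jointly schedule participants, local iterations, and radio resources to obtain a fair model quickly. They prove their scheduling problem NP-hard and design the heuristic PALORA.

NP-hardness does not tell how good an optimal schedule is, and thus how far such a heuristic could be improved. Two features make this question delicate. First, a scheduler may use any subset of devices, and large subsets cancel gradient differences. Second, the weight vectors that subsets can produce depend on the dataset sizes, whose imbalance is emphasized in [4].

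The question is answered here for smooth, strongly convex losses with bounded gradient divergence that admit a Pareto-optimal model with equal losses. Fairness is measured on training losses, and learning rates are at most $1/\beta$. The contributions are listed below.

- A size index $\Lambda$ is defined from the histogram of the dataset sizes. It always lies between $\Omega(\log\log M)$ and $M$.
- For every list of sizes, one instance is constructed on which every schedule of $I$ intervals leaves dispersion $\Omega(\delta^2\sqrt{\kappa\Lambda}/(\mu(I+\kappa M)))$. Participants, local iterations, and learning rates may all change between intervals.
- A scheme is designed that attains $O(\delta^2\sqrt{\kappa\Lambda}/(\mu I))$, given the fair weights and full device availability. The two bounds match for $I\ge\kappa M$.

Section 2 discusses earlier results, and Section 3 sets up the model. The lower bound is given in Section 4. The scheme is described in Section 5 and evaluated analytically in Section 6. Sections 7 and 8 contain the limitations and the conclusion. Complete proofs are in the appendices.

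## 2 Related Work

Fairness through reweighting is studied in [2], [3]. Selection is used to equalize participation in [5], to favor devices with large losses in [6], and to equalize model quality in [4]. These papers analyze or test particular rules. They do not bound what the best schedule can achieve.

The closest lower bounds concern stochastic gradient descent with arbitrary permutations. Improving on Rajput *et al.* [7], Cha *et al.* [8, Thm. 4.1] prove an objective gap of $\Omega(\beta\delta^2/(\mu^2I^2))$ after $I$ steps. For convex components, this is the best such bound listed in the recent survey [9]. It concerns uniform weights, one component per step, and a constant step size. The present bound allows arbitrary subsets, repetitions, local iterations, and varying step sizes, and its objective gap is larger by the factor $\Lambda$. Its target is a non-uniform weighting. This difference is necessary, since full participation minimizes the size-weighted loss exponentially fast.

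The closest upper bound is that of Malinovsky *et al.* [10]. They reshuffle cohorts of $k$ equal-sized devices and approach the uniformly weighted optimum at a squared-error rate of about $1/I^2$, with a variance factor $1+M/k^2$. Here both the target weights and the sizes are arbitrary, and the worst-case optimal factor is identified.

Several known ideas are used. Piecewise quadratic losses that turn oscillation into drift appear in [11], [12]. The sawtooth estimate in Appendix B adapts the lot-size argument of inventory theory [13]. Rounding with a random phase is the device of systematic sampling [14]. The reference trajectory in Appendix C is due to Mishchenko *et al.* [15] and was extended to FL in [10].

## 3 System Model

There are $M\ge4$ devices, forming the set $\mathcal M$. Device $m$ holds $D_m\ge1$ samples. For sets of devices $S\neq\emptyset$ and $B$, write
$$D(B)=\sum_{m\in B}D_m,\qquad \sigma(B)=\Big(\sum_{m\in B}D_m^2\Big)^{1/2},\qquad a_S(B)=\frac{D(S\cap B)}{D(S)}.$$
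Let $p_m=D_m/D(\mathcal M)$. For a weight vector such as $p$, $p(B)$ is its sum over $B$. The symbol $\log$ has base 2. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.1 Local Training and Aggregation

In interval $i$, a *schedule* specifies a nonempty set $S_i$, an integer $N_i\ge1$, and a learning rate $0<\eta_i\le1/\beta$. Each $m\in S_i$ starts from the global model $w_{i-1}$ and performs $N_i$ steps $w\leftarrow w-\eta_i\nabla F_m(w)$. The server averages the results with weights $D_m/D(S_i)$ to obtain $w_i$.

This is the procedure of [4], except that the learning rate may vary. As in [4], the training time is $T=\tau_0\sum_i(LN_i+Q_i)$. Here $\tau_0$ is the slot duration, a local iteration takes $L\ge1$ slots, and the uploads take $Q_i\ge1$ slots.

### 3.2 Loss Functions

An *instance* consists of losses $F_m$ on a Euclidean space and an initial model $w_0$, with the following properties.

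1. Each $F_m$ is $\mu$-strongly convex and $\beta$-smooth, where $\kappa=\beta/\mu\ge3$.
2. $\|\nabla F_m(w)-\nabla F_n(w)\|\le\delta$ for all $m,n,w$.
3. There is a *fair model* $w^*$: all values $F_m(w^*)$ are equal, and $\sum_m\lambda_m\nabla F_m(w^*)=0$ for some probability vector $\lambda$, called the *fair weights*.
4. $\|w_0-w^*\|\le\delta/\mu$.

A local step turns a distance $r$ from $w^*$ into at most $(1-\eta\mu)r+\eta\delta$. All models therefore stay within $\delta/\mu$ of $w^*$, so the losses are Lipschitz during training, as assumed in [4]. Moreover,
$$\max_mF_m(w)-F_1(w^*)\ \ge\ \sum_m\lambda_m\big(F_m(w)-F_m(w^*)\big)\ \ge\ \frac\mu2\|w-w^*\|^2.\tag{1}$$
Thus $w^*$ is also the unique min-max model.

### 3.3 Metric of Model Fairness

The testing index of [4] is the size-weighted standard deviation of the accuracies, divided by their mean. Its counterpart here is the *loss dispersion*
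$$\Gamma(w)=\left(\frac{\sum_{m,n}p_mp_n\,(F_m(w)-F_n(w))^2}{1-\sum_mp_m^2}\right)^{1/2}.$$
This is the root-mean-square loss difference between two distinct devices. It equals the size-weighted standard deviation of the losses, times a factor that depends only on the sizes. By Properties 2 and 3,
$$\Gamma(w)\le\max_{m,n}|F_m(w)-F_n(w)|\le\delta\|w-w^*\|.\tag{2}$$
The lower bound is proved for the left side of (2), and the upper bound for the right side. Both therefore apply to all three quantities.

## 4 Theoretical Study of the Limits of Scheduling

### 4.1 The Size Index

Device $m$ has *scale* $s$ if $2^s\le D_m<2^{s+1}$. Let $c_s$ count the devices of scale $s$. An occupied scale $s$ *covers* the integer levels $t$ with $s\le t\le s+\log c_s$. For a covered level $t$, let $s(t)$ be the largest scale covering it, and put $d_t=t-s(t)$. Thus about $2^{d_t}$ devices of similar size are needed to pool about $2^t$ samples. The *size index* is
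$$\Lambda=\sum_{t\text{ covered}}\frac1{1+d_t}.\tag{3}$$

Counting the covered levels gives $\Lambda\le\min\{M,\,1+\log D(\mathcal M)\}$. If $Y$ scales are occupied, then $\Lambda\ge Y$. Also, some scale holds at least $M/Y$ devices, so $\Lambda\ge\sum_{0\le d\le\log(M/Y)}1/(1+d)$. Hence $\Lambda=\Omega(\log\log M)$ for all sizes.

A *chain* is a sequence of disjoint nonempty sets of devices $A_1,A_2,\ldots$ with
$$\sigma(A_{j+1})\ge2D(A_j).\tag{4}$$
In particular, $D(A_{j+1})\ge2D(A_j)$. Let $K$ be the largest length of a chain.

**Lemma 1.** $K/12\le\Lambda\le27K$.

*Proof:* Each set of a chain accounts for a constant amount of (3). Conversely, the covered levels can be cut into blocks from which a chain is built. See Appendix A. □

### 4.2 Lower Bound for All Schedules

**Theorem 1.** *For all sizes $D_1,\ldots,D_M$ with $M\ge4$, and all $\mu,\beta,\delta>0$ with $\kappa\ge3$, there is an instance of dimension at most $2M$ with the following property. For every $I\ge1$, every schedule with at most $I$ intervals, and every convex combination $\hat w$ of its global models,*
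$$\Gamma(\hat w)\ \ge\ c\,\frac{\delta^2}{\mu}\cdot\frac{\sqrt{\kappa\Lambda}}{I+\kappa M}.$$

*Proof:* Half of the fair weight is spread evenly over the sets of a long chain. A participant set gives little weight to chain sets much smaller than itself. It can serve much larger chain sets only by overweighting some of their members. Hence each interval that serves the chain overweights either one whole set or individual devices. These imbalances decay slowly, so they accumulate in orthogonal directions. The losses convert their Euclidean norm into a drift that no participant can reverse quickly. See Appendix B for the full proof. □

By (1) and (2), both the worst-device loss and the $\lambda$-weighted loss exceed their minima by $\Omega(\beta\delta^2\Lambda/(\mu^2I^2))$ when $I\ge\kappa M$.

The instance is fixed before the schedule. The theorem thus covers every run of an adaptive or randomized scheduler with learning rates at most $1/\beta$, under any channel conditions. This includes PALORA and an exact solver of the problem in [4].

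## 5 LAPS: The Layered Scheduling Scheme

### 5.1 Basic Idea of Designing LAPS

**La**yered **p**articipant **s**cheduling (LAPS) writes $\lambda$ as a mixture of at most $K$ layers, each of which subsets can imitate with bounded error. Independent random phases make the errors of different layers add in squares. The number of local iterations is proportional to the participants' total data, which cancels the normalization in the average.

The inputs are the sizes, $\lambda$, $\mu$, $\beta$, and the budget $I$. Any fixed learning rate $\eta\le\min\{1/\beta,\ 1/(\mu ID(\mathcal M))\}$ may be used.

### 5.2 Layer Builder (Function Block 1)

Number the devices so that $\rho_m=\lambda_m/D_m$ is nonincreasing, and put $\rho_{M+1}=0$. Let $n_1=1$, and let $n_{j+1}$ be the least $n$ with $n_j<n\le M$ and
$$\sigma(\{n_j+1,\ldots,n\})\ge2D(\{1,\ldots,n_j\}).$$
When there is no such $n$, set $J=j$ and $n_{J+1}=M+1$. The set $\{1\}$, followed by the sets $\{n_j+1,\ldots,n_{j+1}\}$ for $j<J$, is a chain. Hence $J\le K$.

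Discard each layer $j$ with $\rho_{n_j}=\rho_{n_{j+1}}$. For the other layers, define
$$\pi_{j,m}=\frac{(\min\{\rho_m,\rho_{n_j}\}-\rho_{n_{j+1}})_+}{\rho_{n_j}-\rho_{n_{j+1}}},\qquad Z_j=\sum_mD_m\pi_{j,m},\qquad \alpha_j=(\rho_{n_j}-\rho_{n_{j+1}})Z_j.$$
Then $\pi_{j,m}=1$ for $m\le n_j$ and $\pi_{j,m}=0$ for $m\ge n_{j+1}$. Fractional values occur only in $R_j=\{m:n_j<m<n_{j+1}\}$. Telescoping and the choice of $n_{j+1}$ give
$$\lambda_m=\sum_j\alpha_j\frac{D_m\pi_{j,m}}{Z_j},\qquad\sum_j\alpha_j=1,\qquad\sigma(R_j)\le2Z_j.\tag{5}$$

### 5.3 Participant Selector (Function Block 2)

Training proceeds in stages. For a stage with parameter $n\le I$, put
$$H=10/\mu,\qquad h=H/n,\qquad \nu_j=\lceil h/(\eta Z_j)\rceil,\qquad h_j=\eta\nu_jZ_j\in[h,2h].$$
Draw independent phases $\theta_j$ and $\vartheta_{j,m}$ uniformly from $[0,1)$. A virtual clock $t$ runs from $0$ to $H$. Layer $j$ *fires* whenever
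$$k_j(t)=\lfloor\alpha_jt/h_j+\theta_j\rfloor$$
increases. Each firing is one training interval, and ties have probability zero. The $k$-th firing of layer $j$ selects
$$S=\{m:\lfloor k\pi_{j,m}+\vartheta_{j,m}\rfloor>\lfloor(k-1)\pi_{j,m}+\vartheta_{j,m}\rfloor\}.$$
This set always contains device 1.

### 5.4 Local Iterations and Stages (Function Block 3)

A firing of layer $j$ with participants $S$ uses $N=\nu_jD(S)$ local iterations. Its *length* $\ell=\eta N$ then satisfies
$$\ell\,\frac{D_m}{D(S)}=h_j\frac{D_m}{Z_j},\qquad m\in S.\tag{6}$$
Before a stage is run, its phases are redrawn until it has at most $4n$ intervals and total length at least $H/2$.

The stages use $n=n^\circ,2n^\circ,4n^\circ,\ldots$ as long as $8n\le I$, where $n^\circ=\lceil40\sqrt J\rceil$. At most $I$ intervals are used in total.

## 6 Performance Evaluation

**Theorem 2.** *On every instance, if the fair weights are given and all devices are selectable, the last model $w$ of LAPS satisfies*
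$$\mathbb E\|w-w^*\|^2\le C\frac{\delta^2\kappa\Lambda}{\mu^2I^2},\qquad \mathbb E\,\Gamma(w)\le C\frac{\delta^2\sqrt{\kappa\Lambda}}{\mu I}.$$
*With varying learning rates, the same bounds hold with an expected total of at most $I+C\kappa\log(2I)$ local iterations.*

*Proof:* The model tracks a reference trajectory driven by the gradients at $w^*$. By (5), this trajectory has distance $O(h\delta\sqrt J)$ from $w^*$ in fourth moment. See Appendix C. □

**Corollary 1.** *Let $I^*(\varepsilon)$ be the least $I$ such that every instance has a schedule of at most $I$ intervals ending with $\Gamma\le\varepsilon$. For $0<\varepsilon\le c\,\delta^2\sqrt\Lambda/(\mu M\sqrt\kappa)$,*
$$I^*(\varepsilon)=\Theta\!\left(\frac{\delta^2\sqrt{\kappa\Lambda}}{\mu\varepsilon}\right).$$
*If the server instead aggregates with the weights $\lambda$, then $\lceil\kappa\ln(\delta^2/(\mu\varepsilon))\rceil$ intervals suffice.*

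*Proof:* The restriction on $\varepsilon$ absorbs the term $\kappa M$ in Theorem 1, and Theorem 2 gives the upper bound. With weights $\lambda$, full participation, $N_i=1$, and $\eta=1/\beta$, each interval multiplies the distance to $w^*$ by at most $1-1/\kappa$. Now apply (2). □

The worst-case training time is therefore $\Omega(\tau_0LI^*)$ for any amount of radio resources. If all $M$ uploads fit into $O(L)$ slots, Theorem 2 and Markov's inequality give a schedule with time $O(\tau_0L(I^*+\kappa\log I^*))$.

Table 1 evaluates (3) for three size profiles. In its second row, $\Theta(\log M)$ scales are occupied and $\log D(\mathcal M)=O(\log M)$.

**TABLE 1. Effect of the Dataset Sizes**

| Sizes $D_m$ | $\Lambda$ | $I^*(\varepsilon)$ in units of $\delta^2\sqrt\kappa/(\mu\varepsilon)$ |
|---|---|---|
| equal | $\sum_{d=0}^{\lfloor\log M\rfloor}\frac1{1+d}$ | $\Theta(\sqrt{\log\log M})$ |
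| $\lceil M/m\rceil$ | $\Theta(\log M)$ | $\Theta(\sqrt{\log M})$ |
| $2^m$ | $M$ | $\Theta(\sqrt M)$ |

Since $\Lambda=\Omega(\log\log M)$ always, equal sizes are optimal up to a constant. No size profile removes the dependence on $M$.

## 7 Discussion

The lower bound is a worst-case statement about training losses. It says nothing about test accuracy on a particular dataset. It also relies on the procedure of [4], in which all participants of an interval perform the same number of plain gradient steps. Device-specific step counts, server momentum, and gradient corrections are outside its scope.

LAPS shows that the lower bound has the right order, but it is an offline benchmark. It does not learn $\lambda$, handle unavailable devices, limit the uploads per interval, or enforce the per-interval fairness constraint of [4]. These requirements can only increase the optimal number of intervals, and their additional cost is not determined here.

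## 8 Conclusion

In the smooth, strongly convex model of Section 3, the best schedule needs $\Theta(\delta^2\sqrt{\kappa\Lambda}/(\mu\varepsilon))$ intervals in the worst case to reach a small loss dispersion $\varepsilon$. Up to constants, the dataset sizes matter only through $\Lambda$. A worst-case dependence on $\varepsilon$ better than $1/\varepsilon$ requires a change to the training procedure, such as reweighted aggregation.

## Appendix A: Proof of Lemma 1

**Lower bound on $\Lambda$.** Let $A$ be a nonempty set of devices, let $\tau=\lfloor\log\sigma(A)\rfloor$, and let $c'_s$ count its members of scale $s$. All these scales are at most $\tau$, so
$$\sum_{k\ge0}c'_{\tau-k}4^{1-k}\ge1>\sum_{k\ge0}2^{-k/2}/4.$$
Hence $c'_s>2^{3k/2-4}$ for some $s=\tau-k$. Put $n=\lfloor\log c'_s\rfloor\ge\max\{0,3k/2-5\}$.

There are at least $(n+1)/3$ integers $t\in[s+2n/3,\,s+n]$. Each is covered, has $d_t\le n$, and lies in $[\tau-3,\log D(A)]$. This range thus contributes at least $1/3$ to (3). In a chain, $\sigma(A_{j+4})\ge16D(A_j)$, so the ranges of $A_1,A_5,A_9,\ldots$ are disjoint. Therefore $\Lambda\ge K/12$.

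**Upper bound on $\Lambda$.** Taking one device from each occupied scale of a fixed parity gives a chain of singletons. The number $Y$ of occupied scales is thus at most $2K$.

Split the covered levels into maximal runs of consecutive integers with constant $s(t)$. A run starts only where the set of covering scales changes, so there are at most $2Y$ runs. Split each run into blocks according to the integer $q$ with $4^q\le1+d_t<4^{q+1}$. Each block contributes at most 3 to (3). Call a block *complete* if it has all $3\cdot4^q$ levels. A run has at most two incomplete blocks.

A complete block of scale $s$ extends from $t_-=s+4^q-1$ to $t_+=s+d$, where $d=4^{q+1}-2$ and $c_s\ge2^d$. Assign to it a set $A$ of $2^{d-1}$ devices of scale $s$. Complete blocks of the same scale have different values of $d$, so these sets can be chosen disjoint. They satisfy
$$\sigma(A)\ge2^{s+(d-1)/2}\ge2^{t_-},\qquad D(A)<2^{t_+}.$$
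In the order of their blocks, the sets form a chain. There are thus at most $K$ complete blocks, and $\Lambda\le3(K+4Y)\le27K$. □

## Appendix B: Proof of Theorem 1

It suffices to treat $\mu=1$, $\beta=\kappa$, $\delta=3$. The general case follows by replacing $F_m(w)$ with $\frac{\delta^2}{9\mu}F_m(3\mu w/\delta)$ and rescaling $w_0$. All learning rates are now at most $1/\kappa\le1/3$.

### B.1 The Instance

Two devices $u,v$, named so that $D_u\le D_v$, and sets $A_1,\ldots,A_J$ are chosen as follows.

- If $K<12$, let $J=0$ and let $u,v$ be the two smallest devices. Put $\lambda_u=2/3$ and $\lambda_v=1/3$.
- If $K\ge12$, take a longest chain. Pick $u,v$ from its first two sets, one from each. Rename its sets number $3,\ldots,K-2$ as $A_1,\ldots,A_J$, so that $J=K-4\ge8$. Put $\lambda_u=1/3$, $\lambda_v=1/6$, and $\lambda_m=D_m^2/(2J\sigma(A_j)^2)$ for $m\in A_j$.

Let $A=\bigcup_jA_j$ and $W=\mathcal M\setminus(A\cup\{u,v\})$, and put $\lambda=0$ on $W$. Sort $W$ by decreasing size and deal its members alternately to $W_0$ and $W_1$, starting with $W_0$.

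Let $\mathcal B_0$ be the list of the sets $A_j$ and the singletons $\{m\}$, $m\in A$, with any repetitions kept. Let $\mathcal B$ be this list together with $\{u\}$ and $\{v\}$. A model is $w=(x,y)\in\mathbb R^{\mathcal B}\times\mathbb R$. Define
$$g_m=\big(\mathbf 1\{m\in B\}-\lambda(B)\big)_{B\in\mathcal B},\qquad \mathcal C=\{(x,y):\sqrt\kappa\|x\|\le y\},$$
$$F_m(w)=\tfrac12\|w\|^2+\tfrac{\kappa+1}4\operatorname{dist}(w,\mathcal C)^2-\langle g_m,x\rangle-\mathbf 1\{m\in W_1\}\,y,$$
and start from $w_0=(0,1)$.

The squared distance to a closed convex set is convex and 2-smooth. Since $1+(\kappa+1)/2\le\kappa$, Property 1 holds. Each device lies in at most two listed sets, so $\|g_m-g_n\|\le2$, and Property 2 holds. Finally, $F_m(0)=0$ and $\sum_m\lambda_m\nabla F_m(0)=0$. Properties 3 and 4 thus hold with $w^*=0$.

For every participant set $S$, the weighted average $g_S=(a_S(B)-\lambda(B))_{B\in\mathcal B}$ of its vectors $g_m$ satisfies
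$$1/12\le\|g_S\|\le2.\tag{7}$$
The upper bound follows from $\sum_m\lambda_mg_m=0$. For the lower bound, if $v\notin S$, then coordinate $\{v\}$ has absolute value at least $1/6$. If $v\in S$, then $a_S(\{v\})\ge a_S(\{u\})$, so coordinates $\{v\}$ and $\{u\}$ differ by at least $1/6$.

**Lemma 2.** $\Gamma(x,y)\ge|y|/6$.

*Proof:* Let $m_1$ be the first device of $W$, and let $W'=W\setminus\{m_1\}$. First, $p(\mathcal M\setminus W)\le2p(W')$. For $J=0$, this holds because $W'$ is nonempty and $u,v$ are the smallest devices. For $J>0$, one of the last two sets of the longest chain lies in $W'$. It holds at least as much data as the first $K-2$ sets together.

Consequently, $p(W_0)\ge p(W)/2\ge1/6$ and $p(W_1)\ge p(W')/2\ge(1-p_{m_1})/6$. Also $1-\sum_mp_m^2\le2(1-p_{m_1})$. Since $F_m-F_n=y$ for $m\in W_0$ and $n\in W_1$, it follows that $\Gamma^2\ge y^2/36$. □

It remains to show that every schedule of at most $I$ intervals ends with
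$$y\ge c\sqrt{\kappa K}/(I+\kappa M).\tag{8}$$
Indeed, (8) then holds for every prefix of the schedule, and hence for convex combinations of global models. Lemmas 1 and 2 then give the theorem.

### B.2 Oscillation Causes Drift

For $y>0$, the distance term of $F_m$ equals $\frac14(\sqrt\kappa\|x\|-y)_+^2$. A local step of device $m$ therefore satisfies
$$x^+=x+\eta(g_m-f)\quad\text{with }\|f\|\le\kappa\|x\|,\qquad y^+\ge(1-\tfrac32\eta)y+\tfrac12\eta\sqrt\kappa\|x\|.$$
In particular, $y$ stays positive.

Number the local iterations of the whole schedule consecutively by $t$. Let $\eta_t$ and $S_t$ be the learning rate and participant set of iteration $t$. Let $\bar x_t$, $\bar y_t$, and $r_t$ be the size-weighted averages of the participants' values of $x$, $y$, and $\|x\|$ before that iteration. Aggregation preserves the first two averages. Using $1-\frac32\eta\ge e^{-3\eta}$,
$$\bar x_{t+1}=\bar x_t+\eta_t(g_{S_t}-f_t),\qquad\|f_t\|\le\kappa r_t,\qquad\|\bar x_t\|\le r_t,\tag{9}$$
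$$\bar y_{t+1}\ge e^{-3\eta_t}\bar y_t+\tfrac12\sqrt\kappa\,\eta_tr_t.\tag{10}$$

Place the iterations on a time axis as consecutive segments of lengths $\eta_t$. Interpolate $\bar x$ linearly, and keep $r$, $f$, and $S$ constant on each segment. Let $s_{\rm end}=\sum_t\eta_t$.

If $s_{\rm end}<4$, then (10) gives a final value $y\ge e^{-12}$. This implies (8), because $K\le M$. Otherwise, (10) gives
$$y\ge\tfrac12e^{-12}\sqrt\kappa\,V,\qquad\text{where } V=\int_{s_{\rm end}-4}^{s_{\rm end}}r(s)\,ds.$$
It thus suffices to prove
$$V\ge c\sqrt K/(I+\kappa M).\tag{11}$$

Each of the ranges $[s_{\rm end}-3.5,\,s_{\rm end}-2.5)$ and $[s_{\rm end}-1,\,s_{\rm end})$ contains a point where $r\le V$. Let $s_0$ and $s_1$ be the starts of the segments containing these points. Then $s_0\ge s_{\rm end}-4$, and
$$s_1-s_0\ge1,\qquad\|\bar x(s_0)\|\le V,\qquad\|\bar x(s_1)\|\le V,\qquad\int\|f\|\le\kappa V.\tag{12}$$
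Here and below, integrals without limits are over $[s_0,s_1]$.

The next lemma shows that varying the learning rate cannot hide the oscillation between gradient evaluations.

**Lemma 3.** $\int\|\bar x\|\le9000V$.

*Proof:* Let $\gamma=3/\kappa\le1$. Define the convex function $\Psi(x)=\|x\|^2/2$ for $\|x\|\le\gamma$, and $\Psi(x)=\gamma\|x\|-\gamma^2/2$ otherwise. Then $0\le\Psi(x)\le\|x\|$. Put $\psi_t=\Psi(\bar x_{t+1})-\Psi(\bar x_t)$. Convexity, (7), and (9) give
$$\psi_t\ge-\eta_t\min\{r_t,\gamma\}(2+\kappa r_t)\ge-5\eta_tr_t.$$

If $r_t\le\eta_t/72$, then $\|\bar x_{t+1}-\eta_tg_{S_t}\|\le2r_t\le\eta_t/36$. Hence $\eta_t/18\le\|\bar x_{t+1}\|\le\gamma$, and
$$\psi_t\ge\tfrac12\eta_t^2(18^{-2}-72^{-2})\ge\eta_t^2/700.$$
If $r_t>\eta_t/72$, then $\eta_t^2\le72\eta_tr_t$. In both cases, $\eta_t^2\le700\psi_t+3572\eta_tr_t$.

Summing over the segments in $[s_0,s_1]$ gives $\sum_t\eta_t^2\le4272V$. On segment $t$, $\|\bar x(s)\|\le2r_t+2\eta_t$. Integrating proves the lemma. □

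Let $\Delta=1/(16I)$. Cut the part of each training interval that lies in $[s_0,s_1]$ into *pieces* of length $\Delta$, leaving a remainder shorter than $\Delta$. The remainders have total length at most $1/16$. Each piece $P$ has a single participant set $S_P$.

**The case $J=0$.** For $s$ in the first half of a piece $P$, (7) and (9) give
$$\|\bar x(s)\|+\|\bar x(s+\Delta/2)\|\ge\frac\Delta{24}-\int_P\|f\|.$$
Integrate over $s$ and sum over the pieces. By Lemma 3 and (12),
$$9000V\ge\frac{15}{16}\cdot\frac\Delta{48}-\frac{\Delta\kappa V}2.$$
Hence $V\ge c/(I+\kappa)$, which implies (11) because $K<12$. From now on, $J\ge8$.

### B.3 Serving the Chain Creates Imbalance

For $B\in\mathcal B_0$, let $\omega_B=\sqrt{2J\lambda(B)}$. Thus $\omega_{A_j}=1$, and $\omega_{\{m\}}=D_m/\sigma(A_j)\le1$ for $m\in A_j$. Call $B$ *heavy* for $S$ if $a_S(B)\ge\omega_B/8$.

**Lemma 4.** *For every nonempty $S$,* $\ \sum_{B\text{ heavy}}a_S(B)\ge a_S(A)-1/4$.

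*Proof:* Let $j^*$ be the largest $j$ with $\sigma(A_j)<D(S)/8$, or $0$ if there is none. For $j>j^*$, every singleton in $S\cap A_j$ is heavy. If $j^*\ge1$, then (4) gives $\sum_{j<j^*}D(A_j)\le\sigma(A_{j^*})<D(S)/8$. These sets thus receive total weight below $1/8$. The set $A_{j^*}$ is either heavy or receives weight below $1/8$. □

The sum of the coordinates $A_1,\ldots,A_J$ of $\bar x$ has derivative $a_S(A)-\frac12-\sum_jf_{A_j}$. By (12),
$$\Big|\int\big(a_S(A)-\tfrac12\big)\Big|\le\sqrt J(\kappa+2)V.$$
If the right side exceeds $1/8$, then (11) follows from $2K/3\le J\le M$. Otherwise, $\int(a_S(A)-\frac14)\ge\frac18$. Removing the remainders and applying Lemma 4 gives
$$\sum_P\ \sum_{B\text{ heavy for }S_P}\Delta\,a_{S_P}(B)\ \ge\ \frac1{16}.\tag{13}$$

### B.4 Imbalance Decays Slowly

Fix $B\in\mathcal B_0$, put $b=\Delta\omega_B$, and let $\phi(z)=\int_0^z\min\{|\zeta|,b\}\,d\zeta$. This function is nondecreasing and $b$-Lipschitz. At least half of any segment of length $q$ has $|\zeta|\ge q/4$. Therefore
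$$\phi(z+q)-\phi(z)\ge qb/128\qquad\text{for all }z\text{ and all }q\ge b/16.$$

Suppose that $B$ is heavy for $S_P$, and write $a=a_{S_P}(B)$. Since $J\ge8$,
$$\lambda(B)=\omega_B^2/(2J)\le\omega_B/16\le a/2.$$
Across $P$, the coordinate $\bar x_B$ changes by $q-\int_Pf_B$, where $q=\Delta(a-\lambda(B))\ge\Delta a/2\ge b/16$. Hence $\phi(\bar x_B)$ changes by at least
$$\frac{\Delta ab}{256}-b\int_P|f_B|.$$

On the other hand, the derivative of $\bar x_B$ is always at least $-\lambda(B)-|f_B|$. The negative variation of $\phi(\bar x_B)$ on $[s_0,s_1]$ is thus at most $\lambda(B)\int|\bar x_B|+b\int|f_B|$. The positive variation equals the negative variation plus the net change. Dividing by $b$ gives
$$\frac1{256}\sum_{P:\,B\text{ heavy}}\Delta\,a_{S_P}(B)\le\frac{\sqrt{\lambda(B)}}{\Delta\sqrt{2J}}\int|\bar x_B|+2\int|f_B|+|\bar x_B(s_0)|+|\bar x_B(s_1)|.$$

Sum over $B\in\mathcal B_0$, noting that $\sum_{B\in\mathcal B_0}\lambda(B)=1$ and $|\mathcal B_0|\le2M$. The Cauchy–Schwarz inequality, (12), (13), and Lemma 3 yield
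$$\frac1{4096}\le\frac{9000V}{\Delta\sqrt{2J}}+\sqrt{2M}\,(2\kappa+2)V.$$
Hence $V\ge c\sqrt J/(I+\kappa\sqrt{JM})$. Since $2K/3\le J\le M$, this proves (11) and Theorem 1. □

## Appendix C: Proof of Theorem 2

The notation of Section 5 is used. Let $g_m=-\nabla F_m(w^*)$. Then $\sum_m\lambda_mg_m=0$, and so $\|g_m\|\le\delta$ by Property 2. Consider one stage, with intervals numbered from 1 and lengths $\ell_i$.

### C.1 Tracking a Reference Trajectory

This step follows [10], [15]. Let $z_0=0$ and
$$z_i=z_{i-1}+\ell_i\sum_{m\in S_i}\frac{D_m}{D(S_i)}\,g_m.$$
After $k$ local steps in interval $i$, compare the local model $w$ of participant $m$ with $\tilde w=w^*+z_{i-1}+k\eta g_m$. Note that $\|\tilde w-w^*\|\le\|z_i\|+2\ell_i\delta$.

Let $\mathcal D(a,b)=F_m(a)-F_m(b)-\langle\nabla F_m(b),a-b\rangle$. Expanding one step of both sequences gives
$$\|w^+-\tilde w^+\|^2=\|w-\tilde w\|^2-2\eta\big[\mathcal D(\tilde w,w)+\mathcal D(w,w^*)-\mathcal D(\tilde w,w^*)\big]+\eta^2\|\nabla F_m(w)-\nabla F_m(w^*)\|^2.$$
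By convexity and smoothness, the last term is at most $2\eta^2\beta\mathcal D(w,w^*)\le2\eta\mathcal D(w,w^*)$. Strong convexity and smoothness then give
$$\|w^+-\tilde w^+\|^2\le(1-\eta\mu)\|w-\tilde w\|^2+\eta\beta\|\tilde w-w^*\|^2.$$

Iterate this inequality over the stage, and apply Jensen's inequality at each aggregation. The result is
$$\|w_{\rm end}-w^*\|^2\le2e^{-\mu\sum_i\ell_i}\|w_{\rm start}-w^*\|^2+2X,\tag{14}$$
$$X=\|z_{\rm end}\|^2+\beta\sum_i\ell_i(\|z_i\|+2\ell_i\delta)^2.$$

### C.2 Moments of the Reference Trajectory

First consider the phases without redrawing. Write $\|U\|_4=(\mathbb E\|U\|^4)^{1/4}$. For independent centered random vectors, expanding the fourth power gives $\mathbb E\|\sum_kU_k\|^4\le3(\sum_k\|U_k\|_4^2)^2$. In particular,
$$\Big\|\sum_kU_k\Big\|_4\le2\Big(\sum_k\|U_k\|_4^2\Big)^{1/2}.\tag{15}$$

Let $\epsilon_{j,m}(k)=\lfloor k\pi_{j,m}+\vartheta_{j,m}\rfloor-k\pi_{j,m}$. This variable is centered, has absolute value at most 1, and vanishes for $m\notin R_j$. Let $\bar g_j=\sum_mD_m\pi_{j,m}g_m/Z_j$. By (5), $\sum_j\alpha_j\bar g_j=0$. By (6), the reference after all firings up to clock time $t$ is therefore $z(t)=\sum_j\xi_j(t)$, where
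$$\xi_j(t)=h_j\Big(k_j(t)-\frac{\alpha_jt}{h_j}\Big)\bar g_j+h_j\sum_{m\in R_j}\frac{D_m}{Z_j}\,\epsilon_{j,m}(k_j(t))\,g_m.$$

For fixed $t$, the vectors $\xi_j(t)$ are independent and centered. Given $\theta_j$, (5) and (15) show that $\|\xi_j(t)\|_4\le5h_j\delta\le10h\delta$. The same bound then holds unconditionally, so $\|z(H)\|_4\le20h\delta\sqrt J$.

Now condition on $\theta_j$, which fixes the firing times of layer $j$. At any such time, the terms of the other layers are still independent and centered. The corresponding interval $i$ therefore has
$$\|z_i\|_4\le10h\delta+20h\delta\sqrt J\le30h\delta\sqrt J.$$
Its length is
$$\ell_i=h_j\Big(1+\sum_{m\in R_j}\frac{D_m}{Z_j}\big(\mathbf 1\{m\in S_i\}-\pi_{j,m}\big)\Big).$$
The summands are independent and centered, so $\|\ell_i\|_4\le10h$. By Hölder's inequality, the conditional expectation of $\ell_i(\|z_i\|+2\ell_i\delta)^2$ is at most $Ch^3\delta^2J$.

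The expected number of firings is $\sum_j\alpha_jH/h_j\le n$. Summing over the firings of each layer, and then over the layers, gives
$$\mathbb EX\le Ch^2\delta^2J(1+\beta nh)\le C\frac{\kappa J\delta^2}{\mu^2n^2}.\tag{16}$$

### C.3 Combining the Stages

By Markov's inequality, there are more than $4n$ firings with probability at most $1/4$. Replacing every $g_m$ by the scalar 1 in the definition of $\xi_j$ expresses $\sum_i\ell_i-H$ as a sum of independent centered terms. Its variance is at most $100h^2J$. Since $n\ge40\sqrt J$, Chebyshev's inequality gives
$$\Pr\Big[\sum_i\ell_i<H/2\Big]\le400J/n^2\le1/4.$$

A draw is thus accepted with probability at least $1/2$, and conditioning on acceptance at most doubles $\mathbb EX$. Since $2e^{-5}<1/32$, (14) and (16) show that a stage satisfies
$$\mathbb E\|w_{\rm end}-w^*\|^2\le\frac1{32}\,\mathbb E\|w_{\rm start}-w^*\|^2+\frac{G}{2n^2},\qquad G=C\frac{\kappa J\delta^2}{\mu^2}.$$

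Take $C\ge41^2$, so that $\|w_0-w^*\|^2\le G/(n^\circ)^2$. By induction, the expected squared error after the stage with parameter $n$ is at most $G/n^2$. The last stage has $n>I/16$. If no stage is run, then $n^\circ>I/8$. In both cases, the final expected squared error is at most $256G/I^2$. The two error bounds of Theorem 2 now follow from $J\le K\le12\Lambda$ and (2).

Finally, (14) uses only the lengths $\ell_i$ and the bound $1/\beta$ on the learning rates. Each interval may therefore be run with $N_i=\lceil\beta\ell_i\rceil$ and $\eta_i=\ell_i/N_i$ instead. An accepted stage has expected total length at most $2H$, and there are at most $\log(2I)$ stages. Hence $\mathbb E\sum_iN_i\le I+20\kappa\log(2I)$. □

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

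[2] M. Mohri, G. Sivek, and A. T. Suresh, "Agnostic federated learning," in *ICML*, 2019.

[3] T. Li, M. Sanjabi, A. Beirami, and V. Smith, "Fair resource allocation in federated learning," in *ICLR*, 2020.

[4] J. Zhang, S. Chen, X. Zhou, X. Wang, and Y.-B. Lin, "Joint scheduling of participants, local iterations, and radio resources for fair federated learning over mobile edge networks," *IEEE Trans. Mobile Comput.*, doi:10.1109/TMC.2022.3148208.

[5] T. Huang, W. Lin, W. Wu, L. He, K. Li, and A. Y. Zomaya, "An efficiency-boosting client selection scheme for federated learning with fairness guarantee," *IEEE Trans. Parallel Distrib. Syst.*, vol. 32, no. 7, 2021.

[6] Y. J. Cho, J. Wang, and G. Joshi, "Client selection in federated learning: Convergence analysis and power-of-choice selection strategies," arXiv:2010.01243.

[7] S. Rajput, K. Lee, and D. Papailiopoulos, "Permutation-based SGD: Is random optimal?" in *ICLR*, 2022.

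[8] J. Cha, J. Lee, and C. Yun, "Tighter lower bounds for shuffling SGD: Random permutations and beyond," in *ICML*, 2023.

[9] K. Emmanouilidis, "Random reshuffling: General analysis and improved rates," arXiv:2612.42798.

[10] G. Malinovsky, S. Horváth, K. Burlachenko, and P. Richtárik, "Federated learning with regularized client participation," arXiv:2302.03662.

[11] S. Rajput, A. Gupta, and D. Papailiopoulos, "Closing the convergence gap of SGD without replacement," in *ICML*, 2020.

[12] B. Woodworth *et al.*, "Is local SGD better than minibatch SGD?" in *ICML*, 2020.

[13] F. W. Harris, "How many parts to make at once," *Factory, The Magazine of Management*, vol. 10, no. 2, 1913.

[14] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, no. 3, 1949.

[15] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," in *NeurIPS*, 2020.
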